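# The Cost of Honest Confidence Sets in Stochastic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that responses follow the regression model

$$y_n=M(x_n)+\varepsilon_n\qquad(n=1,2,\ldots),\tag{1.1}$$

where $x_n,y_n\in\mathbb R^d$ and the errors are i.i.d. $N(0,\sigma^2I)$ with known $\sigma>0$. A *design* chooses each $x_n$ as a measurable function of the earlier responses and of an independent random element $U$. Let $\mathcal M$ be the class of Lipschitz gradients $M$ of convex functions such that $M$ has a zero $\theta$, is differentiable there, and has a nonsingular Jacobian $B=M'(\theta)$. Then $\theta$ is unique and $B$ is symmetric and positive definite. The *cost* of a design is $C_n=\sum_1^n|x_i-\theta|^2$.

For $d=1$, Lai and Robbins [10, 11] studied the scheme $x_{n+1}=x_n-y_n/(nb_n)$. In [11], $b_n$ is a truncated least squares estimate of the slope $\beta=M'(\theta)$. When $M$ is continuously differentiable near $\theta$, they proved that $b_n\to\beta$ a.s. and

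$$n^{1/2}(x_n-\theta)\xrightarrow{\mathfrak L}N(0,\sigma^2/\beta^2),\qquad C_n/\log n\to\sigma^2/\beta^2\quad\text{a.s.}\tag{1.2}$$

A small cost is therefore compatible with an efficient point estimate. Wei [16] gave a multivariate theory. We say that a design has *cost factor at most $c$* at $M$ if

$$P_M[\,C_n\le c'\sigma^2\operatorname{tr}(B^{-2})\log n\,]\to1\quad\text{for every }c'>c.\tag{1.3}$$

The schemes of [11] have cost factor 1.

By (1.2), the normal interval with center $x_n$ and standard error $\sigma/(b_nn^{1/2})$ has the correct limiting coverage at each fixed $M$. Can this be improved to a guarantee for all $M$ at once, perhaps with a longer interval and another design of the same cost? We show that for intervals of length $O(n^{-1/2})$ it cannot. We also find, in every dimension, the least cost at which a given guarantee is available.

Call a confidence set based on $n$ observations *honest with error $\alpha$* if it misses its target with probability at most $\alpha$ under every $M\in\mathcal M$. For the lower bounds, fix a symmetric positive definite $B$ and a unit vector $a$. Let $P_\theta$ refer to the linear function $M_\theta(x)=B(x-\theta)$, and let $I_n$ denote an interval for $\langle a,\theta\rangle$. Let $K_n$ be any constants with

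$$K_n\to\infty,\qquad K_n=o(n^{1/2}),\tag{1.4}$$

and define

$$\nu(c)=\min\{c-1,\ c/2\}.\tag{1.5}$$

**Theorem 1.** *Let $c\ge1$ and $\lambda>0$. Suppose that a design has cost factor at most $c$ at $M_\theta$ for all $\theta$ in a Borel set $\Theta$ of positive Lebesgue measure. If $I_n$ is honest with error $K_n^{-\lambda}$ for all large $n$, and $P_\theta[n^{1/2}|I_n|\le K_n]\to1$ for all $\theta\in\Theta$, then $\lambda\le\nu(c)$.*

The exponent $\nu(c)$ is sharp, even if we ask for a ball containing the whole vector $\theta$ and for coverage over a much larger class. A Borel map $M$ is *monotone* if $\langle M(x)-M(x'),x-x'\rangle\ge0$ for all $x,x'$.

**Theorem 2.** *For each $c>1$ there is a design, not depending on $M$, such that $C_n/\log n\to c\sigma^2\operatorname{tr}(B^{-2})$ in probability for every $M\in\mathcal M$, and such that the following hold.*

(i) *Given $0<\lambda<\nu(c)$ and constants satisfying* (1.4), *there are confidence sets $S_n$ with $P_M[\theta\notin S_n]\le K_n^{-\lambda}$ for every $n$, every monotone $M$ and every zero $\theta$ of $M$. For every $M\in\mathcal M$, they satisfy $P_M[n^{1/2}\operatorname{diam}S_n\le K_n]\to1$.*

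(ii) *Given $0<\alpha<1$, there are confidence sets $S_n$ with $P_M[\theta\notin S_n]\le\alpha$ in the same generality. For every $M\in\mathcal M$, they satisfy $n^{1/2}\operatorname{diam}S_n=O_P(1)$.*

Thus the infimum of the cost factors that permit width $K_nn^{-1/2}$ with honest error $K_n^{-\lambda}$ is exactly

$$\max\{1+\lambda,\ 2\lambda\}.$$

Under logarithmic cost, the guaranteed error decreases as a power of the standardized width, instead of at the normal rate. The exponent does not depend on $d$, and one coordinate of $\theta$ costs as much as the whole vector.

The two branches of (1.5) come from two kinds of flat regression functions. Against a function that is flat on one side of $\theta$, half of the cost counts as evidence. Against one that is flat on both sides, all of it counts. One unit must then be deducted for the location of $\theta$, because a search settles somewhere even in pure noise.

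Theorem 1 says nothing about a fixed confidence level. The next result covers that case, and shows that the condition $c>1$ in Theorem 2(ii) is necessary.

**Theorem 3.** *Suppose that a design has cost factor at most 1 at $M_\theta$ for all $\theta$ in a Borel set $\Theta$. Let $I_n$ be honest with a fixed error $\alpha<1$. Then for almost every $\theta\in\Theta$ and every $K<\infty$,*

$$\liminf_{n\to\infty}P_\theta[n^{1/2}|I_n|\le K]\le\alpha.$$

The bound is attained by reporting a single point with probability $\alpha$ and the whole line otherwise. For $d=1$, Theorems 1 and 3 remain true when $\beta$ is known exactly (see the remark in Sect. 2). Prior bounds on the slope, as used in [11], are therefore of no help.

Confidence regions for stochastic approximation with limiting coverage at a fixed $M$ appear in [3, 9]. Liu [12] has recently obtained such regions for the self-tuning regulator, whose cost is also logarithmic. Obstructions to honest intervals go back to Bahadur and Savage [1] and to Gleser and Hwang [7]. Without a constraint on cost, monotonicity does allow honest adaptive inference [4], and roots can be bracketed by sequential sign tests [6]. Trade-offs between regret and inference are known for bandits [15, 17], where information about an inferior arm must be bought directly. Here the root is estimated efficiently at minimal cost, and only the guarantee costs extra. We know of no earlier determination of this trade-off over all designs.

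Several ideas in the proofs are borrowed. Lower bounds for almost every parameter, obtained by counting distinguishable values, are in the manner of Rissanen [13]. That optimal feedback can conceal a system is familiar from closed-loop identification [8]. In Sect. 4, the averaging step is the transportation formula for monotone operators [2], and the sorting of points by visible directions adapts an argument of Erdős and Szekeres [5].

Sect. 2 proves Theorem 1, Sects. 3 and 4 prove Theorem 2, and Sect. 5 proves Theorem 3. We leave open the boundary case $\lambda=\nu(c)$, and we make no attempt to obtain practical constants. From now on $\sigma=1$, and $\|\cdot\|$ applied to measures is the $L^1$ norm.

## 2. Flat Regression Functions and Proof of Theorem 1

**Lemma 1.** *Let $P,Q$ be two laws under which each of $n$ successive observations is conditionally normal, given the past, with identity covariance. Let $\Delta_i$ be the difference of the conditional means, and let $V=\sum_1^n|\Delta_i|^2$.*

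(i) *If $F\subset[V\le v]$ and $s>0$, then $P(F)\le e^{v/2+s}Q(F)+e^{-s^2/(2v)}$.*

(ii) *If $V\le v$ identically, then $E_P(dQ/dP)^2\le e^v$ and $\|P-Q\|\le(e^v-1)^{1/2}$.*

*Proof.* Under $P$ we have $\log(dP/dQ)=S+V/2$, where $S=\sum\langle\Delta_i,\varepsilon_i\rangle$, and $E\exp(tS-t^2V/2)=1$ for all $t$. The choice $t=s/v$ gives $P[S>s,V\le v]\le e^{-s^2/(2v)}$, and hence (i). The choice $t=-2$ gives (ii). ∎

For a compact segment $J$, let $\Pi_J$ be the nearest point projection onto $J$ in the norm $\langle x,Bx\rangle^{1/2}$. Let $Q_J$ be the law of the data under the regression function

$$N_J(x)=B(x-\Pi_Jx),$$

which vanishes on $J$.

**Lemma 2.** *If $I_n$ is honest with error $\alpha$, then $Q_J[\langle a,u\rangle\notin I_n]\le\alpha$ for every $u$ in the relative interior of $J$.*

*Proof.* The map $N_J$ is Lipschitz, is affine near $u$, and is the gradient of the convex function $\frac12\min_{t\in J}\langle x-t,B(x-t)\rangle$. Hence $N_J(x)+\eta(x-u)(1+|x-u|^2)^{-1/2}$ belongs to $\mathcal M$ and has the zero $u$. Let $\eta\downarrow0$ and use Lemma 1(ii). ∎

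*Remark.* For $d=1$ we may add $\eta\tanh(\beta(x-u)/\eta)$ instead. So Theorems 1 and 3 need honesty only for those $M\in\mathcal M$ that are smooth near their zero and have slope exactly $\beta$ there.

We may assume that $\Theta$ is bounded. Let $\bar P$ be the joint law of $\theta$ and the data when $\theta$ is uniform on $\Theta$. Write $K=K_n$ and $m=m(n)=\lceil n/K^2\rceil$.

**Lemma 3.** *Let $I_n$ be as in Theorem 1. Let $e$ be a unit vector with $\langle a,e\rangle\ne0$, and put*

$$t_i=|Be|\,\frac{\langle x_i-\theta,Be\rangle}{\langle e,Be\rangle},\qquad D=\sum_{m<i\le n}t_i^2.$$

*Then $\bar P[D\le2\mu\log K]\to0$ for every $\mu<\max\{1+\lambda,2\lambda\}$.*

*Proof.* Let $h=Kn^{-1/2}/|\langle a,e\rangle|$, so that $mh^2=O(1)$. Let

$$F_\theta=[\langle a,\theta\rangle\in I_n,\ n^{1/2}|I_n|\le K].$$

Then $P_\theta(F_\theta)\to1$ on $\Theta$. On $F_\theta$, the interval misses $\langle a,\theta+re\rangle$ whenever $|r|>h$. If $J$ is parallel to $e$ and contains $\theta$, then

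$$|M_\theta(x_i)-N_J(x_i)|=|B(\Pi_Jx_i-\theta)|\le\min\{|t_i|,\ |Be|\,|J|\}.\tag{2.1}$$

Fix $0<\lambda'<\lambda$. We apply Lemma 1(i) twice, with $s=(\log K)^{2/3}$.

First take $J=\theta+[0,2h]e$. By Lemma 2, $Q_J(F_\theta)\le K^{-\lambda}$. The left side of (2.1) vanishes when $t_i\le0$. Hence $V\le D^++O(1)$, where $D^+=\sum_{m<i\le n}(t_i^+)^2$. It follows that, uniformly in $\theta$,

$$P_\theta(F_\theta\cap[D^+\le2\lambda'\log K])\le K^{\lambda'-\lambda+o(1)}+o(1)\to0.$$

The same argument applies on the other side of $\theta$. Thus $\bar P[D\le4\lambda'\log K]\to0$.

Next consider a cell of points $\theta=\theta_0+re$, $0\le r<h$, and use the single segment $J=\theta_0+[0,3h]e$ for all of them. Every $F_\theta$ is contained in the event that $I_n$ misses $\langle a,\theta_0+\frac52he\rangle$. This event has $Q_J$-probability at most $K^{-\lambda}$.

Put $q=2(1+\lambda')\log K$. For given data, the values of $r$ with $D\le q$ form a set of length $O((q/n)^{1/2})$. Therefore

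$$h^{-1}\int_0^hQ_J(F_\theta\cap[D\le q])\,dr=O(K^{-1-\lambda}(\log K)^{1/2}).$$

Since $V\le D+O(1)$ by (2.1), Lemma 1(i) gives, uniformly in $\theta_0$,

$$h^{-1}\int_0^hP_\theta(F_\theta\cap[D\le q])\,dr\le K^{\lambda'-\lambda+o(1)}+o(1)\to0.$$

Sum over the $O(1/h)$ cells meeting $\Theta$ on each line parallel to $e$, and integrate over the lines. This gives $\bar P[D\le q]\to0$. Finally let $\lambda'\uparrow\lambda$. ∎

*Proof of Theorem 1.* Suppose that $\lambda>\nu(c)$, and choose $c<c'<\mu<\max\{1+\lambda,2\lambda\}$. Take unit vectors $e^{(1)},\ldots,e^{(d)}$, none orthogonal to $a$, close to an orthonormal eigenbasis of $B$. As they approach that basis, the quadratic form

$$\sum_l\frac{\langle x,Be^{(l)}\rangle^2}{\langle e^{(l)},Be^{(l)}\rangle^2}$$

tends to $|x|^2$, and $\sum_l|Be^{(l)}|^{-2}$ tends to $\operatorname{tr}(B^{-2})$. Apply Lemma 3 to each $e^{(l)}$ and note that $\log(n/m)\le2\log K$. With $\bar P$-probability tending to 1,

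$$\sum_{m(n)<i\le n}|x_i-\theta|^2\ge c'\operatorname{tr}(B^{-2})\log(n/m(n)).\tag{2.2}$$

Given $\eta>0$, choose $n_0$ so that, for $n>n_0$, we have $m(n)<n$ and (2.2) fails with probability at most $\eta$. Starting from $n$, iterate the map $m(\cdot)$ until its value is at most $n_0$. This gives disjoint windows of total logarithmic length $\log n-O(1)$.

The windows in which (2.2) fails have expected total length at most $\eta\log n$. Hence, with probability at least $\frac12$,

$$C_n\ge c'\operatorname{tr}(B^{-2})(1-2\eta-o(1))\log n.$$

For small $\eta$ this contradicts (1.3). ∎

## 3. Adaptive Schemes with an Inflated Gain

Given $c>1$, let $A=c+(c^2-c)^{1/2}$. Then $A>1$ and $A^2/(2A-1)=c$. The design of Theorem 2 is

$$x_1=0,\qquad x_{i+1}=x_i-(A/i)B_i^{-1}y_i,\tag{3.1}$$

where $B_i$ is estimated from a few additional observations, called probes.

Let $n_j=2^{2^j}$ for $j\ge1$. Just before observing $y_{n_j}$, take $j^4$ probes at each of the points $x_{n_j}+e_l/j$, where $e_1,\ldots,e_d$ are the coordinate vectors. Form the matrix whose $l$-th column is $j$ times the mean response at the $l$-th point. Symmetrize it and truncate its eigenvalues to $[1/j,j]$. Use the result as $B_i$ for $n_j\le i<n_{j+1}$, with $B_i=I$ for $i<n_1$.

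There are $O((\log\log n)^5)$ probes among the first $n$ observations. In this section and the next, indices count only the main observations. A variable with index $i$ is *predictable* if it is determined before $y_i$ is observed.

**Lemma 4.** *If $M\in\mathcal M$, then a.s. $x_i\to\theta$, $B_i\to B$, and the probes up to stage $n$ have cost $o(\log n)$.*

*Proof.* We use the theorem of Robbins and Siegmund [14]. It states that if nonnegative adapted variables satisfy $E_iV_{i+1}\le(1+p_i)V_i+q_i-r_i$, where $E_i$ is the conditional expectation, then $V_i$ converges and $\sum r_i<\infty$ a.s. on $[\sum(p_i+q_i)<\infty]$.

Write $M=\nabla\Phi$ with $\Phi(\theta)=0$. By convexity and the nonsingularity of $B$, there is a $\kappa>0$ with $|M|^2\ge\kappa(\Phi\wedge1)$ and $\Phi(x)\ge\kappa(|x-\theta|^2\wedge1)$. The eigenvalues of $B_i^{\pm1}$ are $O(\log\log i)$ and $M$ is Lipschitz. Taylor's inequality therefore gives, for all large $i$,

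$$E_i\Phi(x_{i+1})\le\Phi(x_i)-\frac{\Phi(x_i)\wedge1}{i\log i}+i^{-3/2}.$$

Hence $\Phi(x_i)\to0$ a.s. For $V_i=\Phi(x_i)\log i$, the same inequality gives

$$E_iV_{i+1}\le\Big(1+\frac{1_{[\Phi(x_i)>1]}}{i\log i}\Big)V_i+i^{-3/2}\log(i+1).$$

Thus $|x_i-\theta|^2=O(1/\log i)$ a.s., and in particular $x_{n_j}-\theta=o(1/j)$. It follows that $jM(x_{n_j}+e_l/j)\to Be_l$. The error in each column is $N(0,j^{-2}I)$ and tends to 0 a.s., so $B_i\to B$. The $j$-th group of probes costs $O(j^2)$ a.s. ∎

Put $X_i=B(x_i-\theta)$. By Lemma 4, $y_i=R_iX_i+\varepsilon_i$ with predictable matrices $R_i\to I$ a.s. Therefore

$$X_{i+1}=(I-F_i/i)X_i-G_i\varepsilon_i/i,\qquad G_i=ABB_i^{-1},\quad F_i=G_iR_i.\tag{3.2}$$

By Egorov's theorem there are an index $i_1$ and constants $\gamma_i\to0$ such that, outside an event of arbitrarily small probability, $|X_{i_1}|$ is below a fixed bound and

$$\|B_i-B\|+\|R_i-I\|\le\gamma_i\quad\text{for all }i\ge i_1.\tag{3.3}$$

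Replace $(B_i,R_i)$ by $(B,I)$ whenever (3.3) fails, and replace $X_{i_1}$ by 0 if it exceeds its bound. Then redefine $X_i,x_i,y_i$ for $i\ge i_1$ by the relations above. This preserves predictability and changes nothing outside the exceptional event. In proving limits in probability, we may therefore assume that these bounds hold surely. By increasing $i_1$ we may also assume that $i_1>A$ and $\|I-F_i/i\|\le1-1/i$ for $i\ge i_1$.

Define a Gaussian process by $\zeta_{i_1}=0$ and $\zeta_{i+1}=(1-A/i)\zeta_i-A\varepsilon_i/i$.

**Lemma 5.** *After this modification, $E|X_i|^4=O(i^{-2})$ and $E|X_i-\zeta_i|^2=o(1/i)$. Moreover, $\zeta_i$ is $N(0,v_iI)$ with $iv_i\to c$. For every continuous real function $\varphi$ that is positively homogeneous of degree 2,*

$$\operatorname{Var}\sum_{m<i\le m'}\varphi(\zeta_i)=O\Big(\sum_{m<i\le m'}i^{-1}\Big).\tag{3.4}$$

*Proof.* From (3.2), $i^2E|X_{i+1}|^2\le(i-1)^2E|X_i|^2+O(1)$, so $E|X_i|^2=O(1/i)$. Then $i^4E|X_{i+1}|^4\le(i-1)^4E|X_i|^4+O(i)$, which gives the fourth moment bound.

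The recursion $v_{i+1}=(1-A/i)^2v_i+A^2/i^2$ gives $iv_i\to c$. The difference $D_i=X_i-\zeta_i$ satisfies

$$D_{i+1}=(I-F_i/i)D_i-(F_i-AI)\zeta_i/i-(G_i-AI)\varepsilon_i/i.$$

Since $E|D_i||\zeta_i|=O(1/i)$ and $F_i,G_i\to AI$ uniformly, we obtain $i^2E|D_{i+1}|^2\le(i-1)^2E|D_i|^2+o(1)$. Hence $E|D_i|^2=o(1/i)$.

For $i<i'$, the correlation matrix of $\zeta_i$ with $\zeta_{i'}$ is a multiple of $I$ of size $O((i/i')^{1/2})$. By the Hermite expansion, the same bound holds for the correlation of $\varphi(\zeta_i)$ with $\varphi(\zeta_{i'})$. Since $\operatorname{Var}\varphi(\zeta_i)=O(i^{-2})$, summation gives (3.4). ∎

With $\varphi(x)=|B^{-1}x|^2$, Lemmas 4 and 5 show that $C_n/\log n\to c\operatorname{tr}(B^{-2})$ in probability. This is the first assertion of Theorem 2.

## 4. Confidence Balls for Monotone Maps and Proof of Theorem 2

Fix $c>1$ and a small $\eta>0$. Let $\mathcal N=-\mathcal N$ be a finite $\eta$-net of the unit sphere that contains the coordinate vectors. For integers $k,n$ with $4^k\le n$, put

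$$\delta=n^{-1/2},\qquad\rho=k^{3/4}\delta,\qquad\tau=c\log2.$$

For $1\le j\le k$, define radii and blocks by

$$r_j=k2^j\delta,\qquad T_j=\{i:\ n4^{-j}<i\le n4^{1-j}\}.$$

Let $i_0=\min T_k$, and let $\mathcal G$ be the set of points of $x_{i_0}+\delta\mathbb Z^d$ within distance $r_k$ of $x_{i_0}$. For $z\in\mathcal G$, $i\in T_j$ and $g\in\mathcal N$, define the predictable variables

$$\chi_i=1_{[|x_i-z|\le r_j,\ |B_i(x_i-z)|\le r_j]},\qquad\xi_i=\chi_iB_i(x_i-z),\qquad p_i(g)=\langle\xi_i,g\rangle^+.$$

Call $z$ *certified* if the following hold for all $g\in\mathcal N$ and $1\le m\le k$:

$$\sum_{T_1}\chi_i\ge\frac n2,\qquad\Big|\sum_{T_1}\chi_iy_i\Big|\le\frac{n\rho}4,\qquad\sum_{T_1}\chi_i\langle x_i-z,y_i\rangle\le\frac{n\rho r_1}4;\tag{4.1}$$

$$\Big|\sum_{j\le m}\sum_{T_j}p_i(g)y_i-m\tau g\Big|\le\eta k,\qquad\Big|\sum_{j\le m}\sum_{T_j}p_i(g)^2-m\tau\Big|\le\eta k;\tag{4.2}$$

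$$\sum_{i_0\le i\le n}|\xi_i|\le k^{1/8}n^{1/2},\qquad\sum_{j\le k}r_j^{-1}\Big|\sum_{T_j}p_i(g)\langle x_i-z,y_i\rangle\Big|\le k.\tag{4.3}$$

Let $S_{n,k}$ be the closed ball with center $x_{i_0}$ and radius $2kr_k$ if some point of $\mathcal G$ is certified. Otherwise let $S_{n,k}=\mathbb R^d$. The coverage of this set does not depend on the form (3.1) of the design.

**Theorem 4.** *Let $\lambda<\nu(c)$. There are $\eta>0$ and $k_0$, depending only on $\lambda,c,d$, such that for $k\ge k_0$ and $n\ge4^k$,*

$$P_M[\theta\notin S_{n,k}]\le2^{-\lambda k}.$$

*This holds for every design, all predictable matrices $B_i$, every monotone $M$ and every zero $\theta$ of $M$.*

*Proof.* Condition on everything observed before $y_{i_0}$, so that $\mathcal G$ is fixed. We may assume that $|\theta-x_{i_0}|>2kr_k$, and we must bound the probability that some $z$ is certified. Below, $C$ denotes constants depending only on $c$ and $d$, and $k$ is large in terms of $\eta$.

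*Step 1: a certified point is close to an approximate zero.* Call $w$ an *approximate zero* if

$$\langle M(x),w-x\rangle\le\rho(|x-w|+2r_1)\quad\text{for all }x.\tag{4.4}$$

By monotonicity, $\theta$ is one. Let $Z$ be the set of points of $\mathcal G$ within $r_1$ of an approximate zero.

Fix $z\in\mathcal G$. By the exponential martingale inequality, outside an event of probability at most $C\exp(-k^{3/2}/C)$,

$$\Big|\sum_{T_1}\chi_i\varepsilon_i\Big|\le\frac{n\rho}4,\qquad\Big|\sum_{T_1}\chi_i\langle x_i-z,\varepsilon_i\rangle\Big|\le\frac{n\rho r_1}4.$$

Suppose that these bounds and (4.1) hold. Take averages over the $i\in T_1$ with $\chi_i=1$. The average of $M(x_i)$ has norm at most $\rho$, and the average of $\langle M(x_i),x_i-z\rangle$ is at most $\rho r_1$. The average $w$ of the $x_i$ is within $r_1$ of $z$. Averaging $\langle M(x)-M(x_i),x-x_i\rangle\ge0$ gives

$$\langle M(x),w-x\rangle\le\rho|x-z|+\rho r_1.$$

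So $w$ satisfies (4.4), and $z\in Z$. Consequently, the probability that a point outside $Z$ is certified is at most

$$C(k2^k)^d\exp(-k^{3/2}/C).\tag{4.5}$$

*Step 2: dividing $Z$ into classes.* For $z\in Z$ and $g\in\mathcal N$, let $\psi(z,g)$ be the largest $j\le k$ for which some $z'\in Z$ lies at distance at least $2kr_j$ from $z$, in a direction within $\eta$ of $g$. Put $\psi(z,g)=0$ if there is no such $j\ge1$. Group together the points having the same function $\psi(z,\cdot)$. There are at most $(k+1)^{|\mathcal N|}$ classes. Fix one class $Y$.

Suppose that a chord of $Y$ has direction $v$ and length at least $2kr_j$, and let $g\in\mathcal N$ be within $\eta$ of $v$. One endpoint has $\psi(\cdot,g)\ge j$ and the other has $\psi(\cdot,-g)\ge j$. Both inequalities therefore hold at every point of $Y$. Passing from points of $Z$ to nearby approximate zeros, we obtain:

(4.6) For every $z\in Y$ and each sign, there is an approximate zero at distance at least $kr_j$ from $z$, in a direction within $3\eta$ of $\pm v$.

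Now choose unit vectors $v_1,\ldots,v_d$ successively, and let $V_l$ be the span of the first $l$ of them. Let $v_l$ be the direction of a longest chord of $Y$ whose direction has distance at least $\frac12$ from $V_{l-1}$, and let $s_l$ be its length. If no such chord exists, take $v_l\perp V_{l-1}$ and $s_l=0$. Then $\operatorname{diam}Y=s_1\ge\cdots\ge s_d$.

Put $s_l'=s_l\vee(\delta/2)$ and $s'_{d+1}=\delta/2$. Any chord longer than $s'_{l+1}$ keeps at least half its length on projection to $V_l$. By a packing argument in $V_l$, a subset of $Y$ of diameter at most $2s'_l$ is covered by $C(s'_l/s'_{l+1})^l$ balls of radius $s'_{l+1}$ with centers in $Y$. Iterating gives $|Y|\le C\prod_l(s'_l/\delta)$.

Let $j_l$ be the largest $j\ge1$ with $2kr_j\le s_l$, or 0 if there is none. Then $k>j_1\ge\cdots\ge j_d$, and

$$|Y|\le Ck^{2d}\,2^{j_1+\cdots+j_d}.\tag{4.7}$$

*Step 3: the probability of certifying one point.* Fix $z\in Y$. If $w$ is an approximate zero with $|w-z|\ge kr_j$, then (4.4) gives

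$$\Big\langle M(x),\ \frac{w-z}{|w-z|}-\frac{x-z}{|w-z|}\Big\rangle\le2\rho\qquad\text{for }|x-z|\le r_j.\tag{4.8}$$

Let $f_1,\ldots,f_d$ be the Gram–Schmidt orthonormalization of $v_1,\ldots,v_d$, and let $f_0=(\theta-z)/|\theta-z|$. Call $\pm f_l$ *active* in the blocks $j\le j_l$, and call $f_0$ active in the blocks $j>j_1$. The number of active pairs $(f,j)$ is

$$W=2\sum_lj_l+k-j_1.$$

Each $\pm f_l$ is a nonnegative combination of $\pm v_1,\ldots,\pm v_l$ with coefficients at most $C$. Form the corresponding combination of the inequalities (4.8), using the approximate zeros supplied by (4.6). For $f_0$, use (4.8) with $w=\theta$. We obtain a vector $u_f$ and a number $\kappa_f\ge0$ such that, in every block $j$ where $f$ is active,

$$|u_f-f|\le C\eta,\qquad\kappa_f\le\frac C{kr_j},\qquad\langle M(x),u_f-\kappa_f(x-z)\rangle\le C\rho\ \text{ for }|x-z|\le r_j.\tag{4.9}$$

Choose $g_f\in\mathcal N$ within $\eta$ of $f$, with $g_{-f_l}=-g_{f_l}$. For $i\in T_j$, define the predictable vector

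$$\phi_i=\sum_{f\text{ active in block }j}p_i(g_f)\{u_f-\kappa_f(x_i-z)\}.$$

Suppose that $z$ is certified. Each $f$ is active in an interval of blocks, so (4.2), (4.3) and (4.9) give

$$\sum\langle\phi_i,y_i\rangle\ge\tau W-C\eta k,\qquad\sum\langle\phi_i,M(x_i)\rangle\le C\rho\sum|\xi_i|\le Ck^{7/8}.$$

Also, $\phi_i$ differs from $\sum_fp_i(g_f)f$ by at most $C\eta|\xi_i|$. The nonzero terms of this last sum are orthogonal, because $p_i(g)p_i(-g)=0$ and $f_0$ is active only on its own. Applying (4.2) to the coordinate vectors and their negatives gives $\sum|\xi_i|^2\le Ck$. Hence $\sum|\phi_i|^2\le\tau W+C\eta k$.

Together these estimates show that certification of $z$ implies

$$\sum\{\langle\phi_i,\varepsilon_i\rangle-\tfrac12|\phi_i|^2\}\ge\tfrac12\tau W-C\eta k.$$

The exponential of the left side has mean 1. So $z$ is certified with probability at most $2^{-cW/2}e^{C\eta k}$.

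Finally,

$$\frac{cW}2-\sum_lj_l=(c-1)\sum_lj_l+\frac c2(k-j_1)\ge\nu(c)k.$$

By (4.7), the probability that some point of $Z$ is certified is at most

$$C(k+1)^{|\mathcal N|+2d}\,e^{C\eta k}\,2^{-\nu(c)k}.$$

Add (4.5), and choose first $\eta$ small and then $k_0$ large. ∎

**Lemma 6.** *For the design* (3.1), *any $M\in\mathcal M$ and any fixed $\eta>0$, we have $P_M[S_{n,k}\ne\mathbb R^d]\to1$ as $k\to\infty$ and $n4^{-k}\to\infty$.*

*Proof.* Make the modification of Sect. 3, and let $z$ be the point of $x_{i_0}+\delta\mathbb Z^d$ nearest to $\theta$. Since $x_{i_0}-\theta=O_P(2^k\delta)$, we have $z\in\mathcal G$ with probability tending to 1.

Write $\|\cdot\|_p$ for the $L^p$ norm. By Lemma 5, uniformly for $j\le k$ and $i\in T_j$,

$$\|x_i-z\|_4+\|X_i\|_4=O(2^j\delta),\qquad P[\chi_i=0]=O(k^{-4}),$$

$$\|\xi_i-\zeta_i\|_2+\|R_iX_i-\zeta_i\|_2=o(2^j\delta)+O(\delta).\tag{4.10}$$

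Also $|T_j|=O(n4^{-j})$. Substitute $y_i=R_iX_i+\varepsilon_i$, and bound the terms containing $\varepsilon_i$ by orthogonality.

In (4.1), the first sum is at least $\frac34n-o_P(n)$, the second is $O_P(n^{1/2})$, and the third is $O_P(1)$. The left sides in (4.3) have expectations $O(n^{1/2})$ and $O(1)$. So (4.1) and (4.3) hold with probability tending to 1.

In (4.2), the partial sums of $p_i(g)\varepsilon_i$ are uniformly $O_P(k^{1/2})$, by Doob's inequality. By (4.10), replacing $\xi_i$ and $R_iX_i$ by $\zeta_i$ in the remaining terms causes a total error $o_P(k)$. Now

$$E\{\langle\zeta_i,g\rangle^+\zeta_i\}=\tfrac12v_ig,\qquad E(\langle\zeta_i,g\rangle^+)^2=\tfrac12v_i,$$

and $\frac12\sum_{T_j}v_i\to\tau$ uniformly in $j$. By (3.4), the centered sum over any $m$ consecutive blocks has variance $O(m)$. The Rademacher–Menshov dyadic decomposition then bounds the largest centered partial sum by $O_P(k^{1/2}\log k)$. Since $\mathcal N$ is finite, (4.2) holds with probability tending to 1. ∎

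*Proof of Theorem 2.* The cost was computed in Sect. 3. For large $n$, the number $n'$ of main observations among the first $n$ observations is at least $n/2$.

For (i), choose $\lambda<\lambda'<\nu(c)$ and apply Theorem 4 with $\lambda'$. Let $k$ be the largest integer with $8k^22^k\le K_n$. For large $n$ take $S_n=S_{n',k}$, and for the remaining $n$ take $S_n=\mathbb R^d$. For large $n$ the error is at most $2^{-\lambda'k}\le K_n^{-\lambda}$. When $S_n$ is a ball, its diameter is at most $K_nn^{-1/2}$, and Lemma 6 applies.

For (ii), fix $0<\lambda<\nu(c)$ and choose $k_1\ge k_0$ with $\sum_{k\ge k_1}2^{-\lambda k}\le\alpha$. Let $S_n$ be the smallest ball among the sets $S_{n',k}$ with $k\ge k_1$ and $4^k\le n'$, or $\mathbb R^d$ if there is none. Its error is at most $\alpha$. Lemma 6 implies that $\lim_k\limsup_nP_M[S_{n',k}=\mathbb R^d]=0$, which gives $n^{1/2}\operatorname{diam}S_n=O_P(1)$. ∎

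## 5. Designs of Minimal Cost and Proof of Theorem 3

The three lemmas of this section concern $d=1$ and $B=1$. Put $w_i=x_i-y_i$, let $\bar w_i$ be the mean of $w_1,\ldots,w_i$, and set $\bar w_0=0$. The data up to stage $i$ generate $\mathfrak F_i=\sigma(U,w_1,\ldots,w_i)$.

Under $P_\theta$ we have $w_i=\theta-\varepsilon_i$, whatever the design. Under $Q_J$ we have $w_i=\Pi_Jx_i-\varepsilon_i$. We introduce two further laws:

- under $Q_J^*$, $w_i=\Pi_J\bar w_{i-1}-\varepsilon_i$;
- under $\mathbb W$, $w_i=\bar w_{i-1}-\varepsilon_i$.

We also use the $\sigma$-finite measure $\mathbf P=\int P_\theta\,d\theta$. Under $\mathbf P$, the variables $U$, $w_1$ and

$$\varepsilon_i'=\bar w_{i-1}-w_i=\varepsilon_i-\bar\varepsilon_{i-1}\qquad(i\ge2)$$

have a product law. In it $w_1$ has Lebesgue measure and $\varepsilon'_i$ is $N(0,i/(i-1))$.

**Lemma 7.** *Let $H_n=\sum_2^n(x_i-\bar w_{i-1})^2$. For any design and almost every $\theta$, $C_n\sim H_n+\log n$ a.s. under $P_\theta$.*

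*Proof.* Since $\bar w_{i-1}-\theta=-\bar\varepsilon_{i-1}=\varepsilon_i'-\varepsilon_i$,

$$C_n=(x_1-\theta)^2+H_n+\sum_2^n\bar\varepsilon_{i-1}^2+2\sum_2^n(x_i-\bar w_{i-1})(\varepsilon'_i-\varepsilon_i).$$

It is known that $\sum_1^n\bar\varepsilon_i^2\sim\log n$ a.s. [11, (2.23)]. In the last sum, the $\varepsilon_i$ part is a martingale transform under $P_\theta$. The $\varepsilon_i'$ part is one under $\mathbf P$, given $w_1$. By the martingale convergence theorem and strong law, both are $o(H_n)+O(1)$ a.s., for almost every $\theta$. ∎

**Lemma 8.** *As $L\to\infty$, $Q_J^*[\bar w_i\notin J\text{ for some }i\ge s]\to0$, uniformly over intervals $J$ of length $2h\le2$ and integers $s\ge L/(2h^2)$.*

*Proof.* Let $d_i=\operatorname{dist}(\bar w_i,J)$ and $\Omega_t=[\bar w_i\in J\text{ for all }i\ge t]$. Under $Q_J^*$,

$$\bar w_i=\bar w_{i-1}-(\bar w_{i-1}-\Pi_J\bar w_{i-1})/i-\varepsilon_i/i.$$

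Hence $i^2Ed_i^2\le(i-1)^2Ed_{i-1}^2+1$, and so $Ed_i^2\le1/i$. While $\bar w_i$ stays in $J$, its increments are $-\varepsilon_i/i$.

Fix $R\ge1$. We claim that there is a $p(R)>0$ such that, for $t\ge h^{-2}$,

$$Q_J^*(\Omega_{4t}\setminus\Omega_t\mid\mathfrak F_t)\ge p(R)\quad\text{on }[\operatorname{dist}(\bar w_t,\partial J)\le Rt^{-1/2}].\tag{5.1}$$

Consider the event that $\bar w_{2t}\notin J$, that $\bar w_{4t}$ lies in $J$ at distance at least $\frac12t^{-1/2}$ from $\partial J$, and that $\max_{t\le i\le4t}d_i\le R't^{-1/2}$. Under $\mathbb W$, the increments over $(t,2t]$ and $(2t,4t]$ are independent normal variables with variances of exact order $1/t$. For a suitably large $R'$, the event therefore has conditional $\mathbb W$-probability bounded below in terms of $R$ alone. Lemma 1(i), with $v=3R'^2$, gives such a bound under $Q_J^*$ as well.

After time $4t$, the total variance of the increments $-\varepsilon_i/i$ is at most $1/(4t)$. So the process then remains in $J$ with at least the probability that Brownian motion stays in $(-1,1)$ for unit time. This proves (5.1).

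The events $\Omega_{4t}\setminus\Omega_t$, for $t=4^j\lceil h^{-2}\rceil$ and $0\le j<q$, are disjoint. For one of these $t$, the condition in (5.1) therefore has probability at most $1/(qp(R))$. The probability that $d_t>Rt^{-1/2}$ is at most $R^{-2}$. From a point of $J$ at depth greater than $Rt^{-1/2}$, the probability of ever leaving $J$ is at most $R^{-2}$, by Kolmogorov's inequality. Thus, if $L\ge4^{q+1}$,

$$Q_J^*(\Omega_s^c)\le1/(qp(R))+2R^{-2}.$$

Choose $R$ large and then $q$ large. ∎

The next lemma shows that flat pieces, mixed over many scales, cannot be told apart from straight lines. Let $\pi$ be a probability density. For an integer $L\ge2$, put

$$\bar P=\int P_\theta\,\pi(\theta)\,d\theta,\qquad J(\theta,j)=\theta+[-1,1]L^jn^{-1/2},\qquad\bar Q_j=\int Q^*_{J(\theta,j)}\,\pi(\theta)\,d\theta.$$

**Lemma 9.** *There is a function $\omega(L)\to0$ such that, for every $p\ge1$ and with the norm taken on $\mathfrak F_n$,*

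$$\limsup_{n\to\infty}\Big\|p^{-1}\sum_{j=1}^p\bar Q_j-\bar P\Big\|\le\omega(L)+(e^L/p)^{1/2}.$$

*Proof.* Let $\Lambda_i^j$ be the density of $\bar Q_j$ with respect to $\bar P$ on $\mathfrak F_i$, and let $s_j=\lfloor nL^{1-2j}\rfloor$. The conditional means under $Q^*_{J(\theta,j)}$ and $P_\theta$ differ by at most $L^jn^{-1/2}$. Lemma 1(ii) and convexity therefore give

$$\bar E|\Lambda^j_{s_{j+1}}-1|\le(e^{1/L}-1)^{1/2},\qquad\bar E(\Lambda^j_{s_j})^2\le e^L.\tag{5.2}$$

The differences $\Lambda^j_{s_j}-\Lambda^j_{s_{j+1}}$ are $\bar P$-martingale increments over disjoint periods. They are orthogonal, so their average has $L^2$ norm at most $(e^L/p)^{1/2}$. It remains to show that $\limsup_n\bar E|\Lambda_n^j-\Lambda^j_{s_j}|$ tends to 0 as $L\to\infty$, uniformly in $j$.

Write $s=s_j$. For any law $Q$, let $Q^{(s)}$ follow $Q$ up to time $s$ and the transitions of $\mathbb W$ afterwards. The laws $Q^*_J$ and $(Q^*_J)^{(s)}$ agree on $\Omega_s$. By Lemma 8, $\|\bar Q_j-\bar Q_j^{(s)}\|$ is thus bounded, for large $n$, by a function of $L$ that tends to 0.

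We also have $\|\bar P-\bar P^{(s)}\|\to0$ as $s\to\infty$. Indeed, $\|\bar P-\pi(\bar w_s)\mathbf P\|\to0$ by the continuity of translation in $L^1$. After time $s$, the transitions of $\pi(\bar w_s)\mathbf P$ differ from those of $\mathbb W$ only in having variance $i/(i-1)$ instead of 1. Their total Kullback–Leibler divergence is $O(1/s)$.

Since $\bar Q_j^{(s)}=\Lambda_s^j\bar P^{(s)}$ and $\Lambda_s^j$ is bounded in $L^2$ by (5.2), it follows that $\|\bar Q_j^{(s)}-\Lambda_s^j\bar P\|\to0$ as $n\to\infty$. The triangle inequality completes the proof. ∎

*Proof of Theorem 3.* Use an orthonormal eigenbasis of $B$ as coordinates, with $a_1\ne0$. Hold all coordinates of $\theta$ but the $l$-th fixed, and count the errors in the other coordinates as part of $U$. The $l$-th coordinates then form a one-dimensional design, whose slope can be rescaled to 1. This description is valid under $P_\theta$, and also under $Q_J$ when $J$ lies on the line along which $\theta$ varies.

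Apply Lemma 7 to every coordinate. Since the cost factor is at most 1, it follows that for almost every $\theta\in\Theta$ the first coordinate has $H_n/\log n\to0$ in probability.

Suppose that the theorem fails for some integer $K$. By Fubini's theorem, it fails on a bounded set of positive length on a line parallel to the first axis, and we may assume that $H_n/\log n\to0$ in probability throughout this set. Let $\pi$ be the uniform density on the set. After an affine change of $I_n$ and a change of $K$, we are in the one-dimensional setting, and Lemma 2 still applies. With $A_n=[n^{1/2}|I_n|\le K]$, Fatou's lemma gives

$$\liminf_n\bar P(A_n)>\alpha.\tag{5.3}$$

Since $H_n/\log n\to0$ in $\bar P$-probability, for each integer $b\ge2$ the Cesàro means of $\bar E\{1\wedge(H_{b^j}-H_{b^{j-1}})\}$ tend to 0. A diagonal choice gives a subsequence of $n$ along which

$$H_n-H_{\lfloor n/b\rfloor}\to0\quad\text{in }\bar P\text{-probability, for every }b.\tag{5.4}$$

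Fix $L$ and $j$, and let $J=J(\theta,j)$. The conditional means under $Q_J$ and $Q^*_J$ satisfy

$$\sum_1^n(\Pi_Jx_i-\Pi_J\bar w_{i-1})^2\le\min\{4L^{2j},\ 4L^{2j}/b+H_n-H_{\lfloor n/b\rfloor}\}.$$

By (5.4), the left side tends to 0 in mean along the subsequence. Each of the two conditional means is within $L^jn^{-1/2}$ of $\theta$. Hence the log likelihood ratios of $Q_J$ and $Q_J^*$ with respect to $P_\theta$ differ by $o_P(1)$. The likelihood ratios are bounded in $L^2$ by Lemma 1(ii). Therefore, on $\mathfrak F_n$ and along the subsequence,

$$\int\|Q_{J(\theta,j)}-Q^*_{J(\theta,j)}\|\,\pi(\theta)\,d\theta\to0.\tag{5.5}$$

Take $L>K$. On $A_n$, the interval $I_n$ misses a fraction at least $1-K/(2L)$ of $J$. Averaging Lemma 2 over $u\in J$ gives $Q_J(A_n)\le\alpha/(1-K/(2L))$. Combining this with (5.5) and Lemma 9, we obtain

$$\liminf_n\bar P(A_n)\le\frac{\alpha}{1-K/(2L)}+\omega(L)+(e^L/p)^{1/2}.$$

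Letting $p\to\infty$ and then $L\to\infty$ contradicts (5.3). ∎
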